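\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Trace}{Trace}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\kron}{\otimes_{\mathrm{K}}}

\calclayout

\begin{document}

\title{A Direct Proof of the Error Bound for Tensor Ring Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rounding procedure of Mickelin and Karaman compresses a tensor in the tensor ring format and, in exact arithmetic, guarantees a prescribed relative error in the Frobenius norm. Its original proof constructs an auxiliary tensor train and invokes the error analysis of tensor train rounding. In this paper, we prove the same guarantee by expanding one square. Firstly, we observe that the SVD-sweep of the procedure evaluates the cross term of this square, so that the error is controlled by the norms of two small matrices. The argument uses only the defining properties of the QR-decomposition and the SVD, together with the Cauchy--Schwarz inequality. Secondly, for every order $d\geq 2$, we give an example with end rank $d$ for which the guarantee holds with equality.
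\end{abstract}

\maketitle

\section{Introduction}
Low-rank tensor formats make it possible to compute with arrays that are too large to be stored entry by entry. Sums and products increase the ranks in these formats, so longer computations depend on a rounding procedure, which lowers the ranks again at a controlled loss of accuracy. For the tensor train format (TT-format), the standard procedure is due to Oseledets \cite{oseledets}.

This paper concerns the tensor ring format (TR-format) \cite{khoromskij,zhao}, in which $T\in\mathbb{R}^{n_1\times\cdots\times n_d}$ is stored as
\begin{equation}\label{eq:TR}
T(i_1,\ldots,i_d)=\Trace\bigl(G_1(i_1)\cdots G_d(i_d)\bigr).
\end{equation}
The cores $G_k$ consist of real matrices $G_k(i_k)$ of size $r_{k-1}\times r_k$, and $r_0=r_d$ is called the end rank. The TT-format is the case $r_0=1$. Mickelin and Karaman \cite[Alg.~4]{mk} introduced a rounding procedure for the TR-format, which performs $d$ truncated SVDs with threshold $\varepsilon\|T\|_F/\sqrt{dr_0}$. Their main theorem \cite[Thm.~3.1]{mk} states that its output $\Tt$ satisfies
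\begin{equation}\label{eq:goal}
\|T-\Tt\|_F\leq\varepsilon\|T\|_F .
\end{equation}
Our aim is a short and self-contained proof of Eq.~\eqref{eq:goal}.

\subsection{Prior work}
The proof in \cite{mk} extends $T$ to a tensor train of order $d+1$, with an enlarged first mode and an additional core. It then identifies TR-rounding with TT-rounding of this train, quotes the error bound for TT-rounding, and returns to the ring by a partial trace and the Cauchy--Schwarz inequality. The quoted bound has two further steps \cite[Thm.~2.2 and Sec.~3]{oseledets}: the SVDs of the cores are shown to give SVDs of unfoldings of the full tensor, and the errors of the latter are summed by induction on the order. We are not aware of another proof of Eq.~\eqref{eq:goal}. Batselier \cite{batselier} showed that TR-rounding can fail to recover minimal ranks, and Ellwein and Venturi \cite{ellwein} propose a heuristic rounding for more general graphs.

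For trains, the error can also be analyzed by nested orthogonal projections on the full tensor space; see Panad\'es-Barrueta et al.\ \cite[Prop.~1]{portc} and Ghadimi et al.\ \cite[Lemma~1]{ghadimi} for recent versions. The former is the work closest to our argument. For a randomized sweep on a train, it uses a recursion of the form of Eq.~\eqref{eq:carry} below, and deduces from the projections that the squared error equals the loss in squared norm \cite[Eqs.~(4) and (8)]{portc}.

Evaluating an inner product one core at a time is a standard technique for matrix product states \cite{schollwock}. Verstraete and Cirac \cite[Lemma~1]{vc} used it, together with trace-norm estimates, to bound the error of a different truncation scheme. We borrow this technique, and we take the Cauchy--Schwarz estimate of the trace from \cite{mk}.

\subsection{Remaining challenges}
The existing analysis of TR-rounding leaves two questions.
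\begin{itemize}
\item \textbf{Direct verification:} The procedure only handles small matrices. Can Eq.~\eqref{eq:goal} be read off from these, without a theory of TT-rounding?
\item \textbf{Size of the threshold:} The threshold is reported to be conservative in practice \cite[Remark~3.2]{mk}. Is it also conservative in the worst case?
\end{itemize}

\subsection{Contributions}
We address these questions in turn.
\begin{enumerate}
\item \textbf{A direct proof:} We prove Eq.~\eqref{eq:goal}, in exact arithmetic and for all orders, mode sizes and ranks, with the procedure and threshold of \cite{mk}. The proof compares the input with the output in a single step. It needs no additional core, no comparison of two algorithms, no unfoldings or projections of the full tensor, and no decomposition of the error into orthogonal pieces.
\item \textbf{An example with equality:} For each $d\geq2$, we give cores with $r_0=d$ for which Eq.~\eqref{eq:goal} is an equality at $\varepsilon=1/\sqrt d$.
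\end{enumerate}

Sec.~\ref{sec:rounding} states the procedure and proves the error bound. Sec.~\ref{sec:example} contains the example, which is not needed for the proof.

\subsection{Notation}
We write $\|\cdot\|_F$ for the Frobenius norm, $I$ for an identity matrix, $e_j$ for a standard basis vector and $\kron$ for the Kronecker product. All computations are in exact arithmetic. The truncated SVD $[U,\Sigma,V]=\mathrm{SVD}_\delta(C)$ discards as many of the smallest singular values of $C$ as possible, subject to their squares summing to at most $\delta^2$. Consequently,
\begin{equation}\label{eq:svd}
V^TV=I,\qquad U\Sigma=CV,\qquad \|C\|_F^2-\|CV\|_F^2\leq\delta^2 .
\end{equation}
If every singular value is discarded, the factors are empty matrices, with the usual conventions.

\section{Rounding}\label{sec:rounding}
This section recalls the rounding procedure (Alg.~\ref{alg:round} in Sec.~\ref{sec:procedure}) and then proves its error bound (Thm.~\ref{thm:main} in Sec.~\ref{sec:bound}).

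\subsection{The procedure}\label{sec:procedure}
Alg.~\ref{alg:round} is \cite[Alg.~4]{mk}, written with matrix slices in place of reshapings. The original overwrites the cores, whereas we name the factor $S_k$ that is passed to the $k$th core in the SVD-sweep. We also record the multiplication of the first core by $V^T$ on the last line. This changes nothing, since the SVD-sweep only multiplies that core from the right. The choice $V=I$ represents the case in which the cyclic step leaves the cores as they are.

\begin{algorithm}[ht]
\caption{TR-rounding \cite{mk}}\label{alg:round}
\begin{algorithmic}[1]
\Require Cores $G_1,\ldots,G_d$ of $T$ with ranks $r_0,\ldots,r_d$, accuracy $\varepsilon\geq0$.
\Ensure Cores $\Gt_1,\ldots,\Gt_d$ of a tensor $\Tt$ in TR-format.
\State $\delta=\varepsilon\|T\|_F/\sqrt{dr_0}$, \quad $R_0=I$
\For{$k=1:d$} \Comment{QR-sweep}
\State Stack the matrices $R_{k-1}G_k(i)$, $1\leq i\leq n_k$, vertically.
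\State Take a reduced QR-decomposition, giving $R_{k-1}G_k(i)=Q_k(i)R_k$.
\EndFor
\State $[U,\Sigma,V]=\mathrm{SVD}_\delta(R_d)$ \Comment{Cyclic step}
\State If $\operatorname{rank}(\Sigma)=r_0$, replace $V$ by $I$.
\State $S_d=R_dV$
\For{$k=d:-1:2$} \Comment{SVD-sweep}
\State $C_k=\bigl[\,Q_k(1)S_k\ \cdots\ Q_k(n_k)S_k\,\bigr]$
\State $[U_k,\Sigma_k,V_k]=\mathrm{SVD}_\delta(C_k)$
\State $\bigl[\,\Gt_k(1)\ \cdots\ \Gt_k(n_k)\,\bigr]=V_k^T$, \quad $S_{k-1}=U_k\Sigma_k$
\EndFor
\State $\Gt_1(i)=V^TQ_1(i)S_1$
\end{algorithmic}
\end{algorithm}

No rank increases, since $V$ has at most $r_0$ columns and $C_k$ has at most $r_{k-1}$ rows.

\subsection{Error bound}\label{sec:bound}
\begin{theorem}\label{thm:main}
Let $T$ be any tensor of the form in Eq.~\eqref{eq:TR}, and let $\varepsilon\geq0$. In exact arithmetic, the output $\Tt$ of Alg.~\ref{alg:round} satisfies
\[
\|T-\Tt\|_F^2\;\leq\; r_0\bigl(\|R_d\|_F^2-\|S_1\|_F^2\bigr)\;\leq\;\varepsilon^2\|T\|_F^2 .
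\]
\end{theorem}

\begin{proof}
The idea is that the recursion for $S_k$ computes the inner product of the input and the output, before traces are taken. Indeed, $S_{k-1}=C_kV_k$ by Eq.~\eqref{eq:svd}, which in block form reads
\begin{equation}\label{eq:carry}
S_{k-1}=\sum_i Q_k(i)\,S_k\,\Gt_k(i)^T,\qquad 2\leq k\leq d.
\end{equation}
Moreover, $V$, $V_k$ and the stacked $Q_k(i)$ have orthonormal columns. For matrices $X$ of compatible size, this gives
\begin{equation}\label{eq:iso}
\sum_i\|Q_k(i)X\|_F^2=\|X\|_F^2,\qquad
\sum_i\|X\Gt_k(i)\|_F^2=\|X\|_F^2\quad(k\geq2),\qquad
\|XV^T\|_F=\|X\|_F .
\end{equation}

From here on, $Q_k$ and $\Gt_k$ stand for $Q_k(i_k)$ and $\Gt_k(i_k)$, and unmarked sums run over $i_1,\ldots,i_d$. The $r_0\times r_0$ matrices
\[
A=Q_1\cdots Q_dR_d,\qquad B=Q_1S_1\Gt_2\cdots\Gt_dV^T
\]
have traces $T(i_1,\ldots,i_d)$ and $\Tt(i_1,\ldots,i_d)$, since $A=G_1(i_1)\cdots G_d(i_d)$ and the trace is cyclic. Removing one factor at a time by Eq.~\eqref{eq:iso}, we obtain
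\[
\sum\|A\|_F^2=\|R_d\|_F^2,\qquad \sum\|B\|_F^2=\|S_1\|_F^2 .
\]
For the cross term, use $R_dV=S_d$ and sum over $i_d,\ldots,i_2$, in this order, by Eq.~\eqref{eq:carry}:
\[
\sum\Trace(AB^T)=\sum\Trace\bigl(Q_1\cdots Q_d\,S_d\,\Gt_d^T\cdots\Gt_2^T\,(Q_1S_1)^T\bigr)
=\sum_{i_1}\|Q_1S_1\|_F^2=\|S_1\|_F^2 .
\]
Applying Cauchy--Schwarz to the $r_0$ diagonal entries of $A-B$ and expanding the square now gives
\[
\|T-\Tt\|_F^2=\sum\bigl(\Trace(A-B)\bigr)^2\leq r_0\sum\|A-B\|_F^2=r_0\bigl(\|R_d\|_F^2-\|S_1\|_F^2\bigr).
\]
Lastly, $\|C_k\|_F=\|S_k\|_F$ by Eq.~\eqref{eq:iso}. By Eq.~\eqref{eq:svd}, each of the $d$ steps in the sequence $R_d,S_d,S_{d-1},\ldots,S_1$ therefore lowers the squared norm by at most $\delta^2$. The right-hand side is thus at most $r_0d\delta^2=\varepsilon^2\|T\|_F^2$.
\end{proof}

\begin{remark}
The first inequality in Thm.~\ref{thm:main} is a bound that can be evaluated from two matrices computed by the procedure. Its proof does not use singular vectors. It holds for any choice of $V$ and $V_k$ with orthonormal columns, provided that $S_d=R_dV$ and $S_{k-1}=C_kV_k$. When $r_0=1$, it is an equality, and we recover the known identity for trains \cite[Eq.~(8)]{portc}.
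\end{remark}

\section{An example with equality}\label{sec:example}
This section shows that both inequalities in Thm.~\ref{thm:main} can be tight at once. In the example, every truncation uses its full allowance $\delta^2$, and $A-B$ is always a multiple of the identity.

\begin{proposition}\label{prop:sharp}
For every $d\geq2$, there is a TR-representation of a nonzero tensor $T\in\mathbb{R}^{d\times2\times\cdots\times2}$ of order $d$, with $r_0=d$, on which Alg.~\ref{alg:round} with $\varepsilon=1/\sqrt d$ gives $\|T-\Tt\|_F=\varepsilon\|T\|_F$.
\end{proposition}

\begin{proof}
Work in $\mathbb{R}^d$, and put $W=[\,e_1\ \cdots\ e_{d-1}\,]$ and
\[
D_k(1)=I-e_ke_k^T,\qquad D_k(2)=e_ke_k^T,\qquad
Z=d\,e_1\kron WW^T+(e_2+\cdots+e_d)\kron I .
\]
Define the cores by
\[
G_1(i)=e_i^T\kron I,\qquad G_k(i)=D_k(i)\kron I\quad(1<k<d),\qquad G_d(i)=\bigl(D_d(i)\kron I\bigr)Z .
\]
For each $j$, the product $e_j^TD_2(i_2)\cdots D_d(i_d)$ equals $e_j^T$ for exactly one choice of $(i_2,\ldots,i_d)$, and vanishes otherwise. Hence $T(1,\ldots,1)=d(d-1)$, another $d-1$ entries of $T$ equal $d$, and the rest are zero. It follows that $\|T\|_F^2=d^3(d-1)$ and $\delta^2=d-1$.

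We now follow the procedure. The factorizations below are unique up to signs and orthogonal changes of basis in the retained singular subspaces, and these choices do not affect $\Tt$. For $k<d$ we have $\sum_iG_k(i)^TG_k(i)=I$, so we may take $Q_k=G_k$ and $R_k=I$. Then
\[
R_d^TR_d=Z^TZ=d^2WW^T+(d-1)I .
\]
The cyclic step discards exactly the smallest singular value, and we may take $V=W$.

Write $z_k=d\,e_1+e_2+\cdots+e_k$, with $z_1=d\,e_1$. We claim that $Q_k(i)S_k=(D_k(i)z_k)\kron W$ for $2\leq k\leq d$. For $k=d$, this follows from $ZW=z_d\kron W$. If it holds for $k$, then
\[
C_k=\bigl[\,z_{k-1}\kron W\quad e_k\kron W\,\bigr]
\]
has orthogonal columns. The first $d-1$ have squared norm at least $d^2>\delta^2$, and the last $d-1$ have norm one. Exactly the latter are discarded, so we may take $\Gt_k(1)=I$, $\Gt_k(2)=0$ and $S_{k-1}=z_{k-1}\kron W$. For $k>2$, this gives the claim for $k-1$.

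At the end of the sweep, $S_1=d\,e_1\kron W$, so $\Gt_1(1)=dI_{d-1}$ and $\Gt_1(i)=0$ for $i>1$. The only nonzero entry of $\Tt$ is therefore $\Tt(1,\ldots,1)=d(d-1)$, and $\|T-\Tt\|_F^2=d^2(d-1)=\varepsilon^2\|T\|_F^2$.
\end{proof}

\begin{remark}
If the threshold were multiplied by a constant $c>1$, then the same run would occur for $\varepsilon=1/(c\sqrt d)$ and would violate Eq.~\eqref{eq:goal}. No such constant is therefore admissible for all inputs. We make no claim of optimality for each individual pair $(d,r_0)$.
\end{remark}

\section{Conclusions}
We gave a self-contained proof of the error bound for TR-rounding in exact arithmetic. Firstly, we showed that the SVD-sweep evaluates the inner product of its input and output before traces are taken, which reduces the bound to comparing $\|R_d\|_F$ with $\|S_1\|_F$. Secondly, an example with $r_0=d$ showed that the threshold cannot be enlarged by a universal constant factor. A question for future work is to identify classes of inputs for which the factor $r_0$ can be lowered.

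\end{document}
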